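# PARALLEL CONSTRAINT DISTRIBUTION FOR STRONGLY CONVEX PROGRAMS: THE EXACT STEP–SIZE BOUND AND THE ROLE OF DEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel constraint distribution algorithm of Ferris and Mangasarian applies to a differentiable convex program with strongly convex objective. Each of $k$ processors keeps one block of constraints, penalizes the others, and returns multipliers for its own block. We show that a step–size $\lambda\in(0,1]$ makes the primal iterates converge, from every start and for every such program with a Slater point, if and only if $\lambda\le 1/(k-1)$. For two blocks our argument proves a conjecture of Ferris and Mangasarian. If the gradients are also locally Lipschitz and the penalty parameter is large enough, the rate is governed by the rank deficiency $r$ of the active constraint gradients: the step–size $1/(2r+2)$ gives accuracy $\epsilon$ in $O((r+1)\log(1/\epsilon))$ iterations for any number of blocks. The proof rests on a sharp inequality for convex functions whose blocks interact only through $r$ linking variables. Improvements found separately in any number of blocks can be added, at the loss of a factor $r+1$.

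**Key words.** Parallel Optimization, Augmented Lagrangians, Block Jacobi Method, Degeneracy, Linking Variables

**Abbreviated title.** Step–Sizes for Constraint Distribution

## 1. Introduction.

Our subject is the feasible program

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & g_1(x)\le 0,\ \ldots,\ g_k(x)\le 0\end{array}\tag{1.1}$$

with $k\ge2$ blocks of constraints. The functions $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\ldots,g_k):\mathbb R^n\to\mathbb R^m$ are differentiable and convex, and $f$ is strongly convex with modulus $\mu$. The unique solution is denoted by $\bar x$.

In the parallel constraint distribution (PCD) algorithm of Ferris and Mangasarian [5], processor $l$ treats block $l$ as explicit constraints and the other blocks by augmented Lagrangian terms with a parameter $\gamma>0$. The multipliers of the explicit constraints are then exchanged, with a step–size $\lambda$.

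Two questions about this algorithm were left open in [5]. The first is whether it converges. Theorem 3.2 of [5], stated for $k=2$ and $\lambda=1$, assumes that differences of successive multipliers tend to zero, and the authors conjectured that this assumption could be removed. With more blocks, their runs sometimes failed for $\lambda=1$. The second question is why their iteration counts hardly changed as $k$ went from 3 to 18. This property is what would make it worthwhile to use many processors.

We answer the first question in Theorems 2.5 and 5.1. The conjecture is true, and the largest step–size that is safe for all programs with a Slater point is exactly $1/(k-1)$. Every larger step–size in $(0,1]$ fails on some quadratic program. The same number is the exact bound for the block Jacobi method on convex functions with Lipschitz gradient and bounded level sets, when convergence is measured by the values of the block subproblems (Theorem 2.4). For $k\ge3$ it lies strictly between the familiar bounds $1/k$, given by Jensen's inequality, and $2/k$, valid for unconstrained quadratics.

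The answer to the second question involves the **degeneracy** of (1.1),

$$r:=(\text{number of constraints active at }\bar x)-(\text{rank of their gradients at }\bar x).$$

Call (1.1) **regular** if $\nabla f$ and $\nabla g$ are locally Lipschitz and either $g$ is affine or there is a Slater point $\hat x$, that is, $g(\hat x)<0$. For a regular program and large enough $\gamma$, any given step–size below $1/(r+1)$ is safe. The step–size $1/(2r+2)$ then multiplies the dual gap by at most

$$1-\frac1{8(r+1)}$$

in every iteration, however the constraints are distributed (Theorem 4.2 and Corollary 4.3). For arbitrary $\gamma$ we obtain a local rate that is also independent of the distribution. For $r\ge3$ the number $1/(r+1)$ cannot be raised above $1/(r-1)$.

The main tool, Theorem 3.1, is not tied to augmented Lagrangians and needs no smoothness. Let $G(s)=\min_{u\in\mathbb R^r}\sum_l h_l(s_l,u)$ with finite convex $h_l$, and let each vector $d^l$ change block $l$ only. Then, for any number of blocks,

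$$G\Big(s+\frac1{r+1}\sum_l d^l\Big)-G(s)\le\frac1{r+1}\sum_l\big(G(s+d^l)-G(s)\big).$$

The closest earlier work is the following. For strongly convex quadratic programs, convergence of modified exchange schemes was proved in [5, Theorem 2.4] and, with a linear rate, by Ferris [4]. Bertsekas and Tseng [2] connected constraint distribution with partial proximal minimization and proved convergence of related parallel methods. The dual description in Lemma 2.2(b) is in substance theirs, and builds on Rockafellar [11]. Given that description, steps $\lambda\le1/k$ can be handled by the usual descent argument for parallel subspace correction [13, 8].

Step–sizes independent of $k$ are known under sparsity assumptions, through coloring [13, 8] or partial separability [12, 9, 14]. Partial separability is the case $r=0$ of Theorem 3.1. It does not suffice here, because the dual function of PCD generally couples all blocks. Our use of a Carathéodory argument to replace a number of terms by a dimension is in the spirit of [1, 3].

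Section 2 treats general convex programs, Section 3 the inequality for linking variables, Section 4 the rate in terms of $r$, and Section 5 the examples.

Our notation is as follows. For $s\in\mathbb R^m$, $s_l$ is block $l$, $[s]_p$ is scalar component $p$, and $s_+$ is the componentwise positive part. The gradient with respect to block $l$ is $\nabla_l$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces. A vector of ones is written $e$, and a coordinate vector $e_l$.

## 2. Parallel constraint distribution for convex programs.

We begin with the algorithm of [5, Sections 3 and 4], written for $k$ blocks and fixed $\gamma$.

**2.1. PCD algorithm.** Choose $\gamma>0$, $\lambda\in(0,1]$ and $s^0\in\mathbb R^m_+$. Given $s^i$:

1. For $l=1,\ldots,k$, find a Karush–Kuhn–Tucker (KKT) pair $(x^i_l,\bar s^i_l)$ of
$$\min_x\Big\{f(x)+\frac1{2\gamma}\sum_{j\ne l}\big\|(\gamma g_j(x)+s^i_j)_+\big\|^2\ \Big|\ g_l(x)\le0\Big\}.\tag{2.1}$$
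2. Set $s^{i+1}=(1-\lambda)s^i+\lambda\bar s^i$, where $\bar s^i=(\bar s^i_1,\ldots,\bar s^i_k)$.

Here $x_l^i\in\mathbb R^n$ is the estimate of $\bar x$ held by processor $l$. We assume that the KKT pairs exist. They do if each block satisfies a constraint qualification, and in particular if $g$ is affine or there is a Slater point. When $\bar s_l^i$ is not unique, any choice is allowed.

Let $L(x,t)=f(x)+t^Tg(x)$. Define the dual gap

$$\varphi(t)=f(\bar x)-\min_xL(x,t)\quad(t\ge0),\qquad\varphi(t)=+\infty\quad\text{otherwise},$$

and its Moreau envelope

$$F(s)=\min_t\Big\{\varphi(t)+\frac1{2\gamma}\|t-s\|^2\Big\}.\tag{2.2}$$

Neither function depends on the division into blocks. Let $t(s)$ be the minimizer in (2.2), and let $x(s)$ minimize $L(\cdot,t(s))$. As for any closed proper convex $\varphi$ [10, Section 31], the envelope $F$ is convex, its gradient is Lipschitz with constant $1/\gamma$, and

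$$\nabla F(s)=(s-t(s))/\gamma\in\partial\varphi(t(s)).\tag{2.3}$$

If $t\ge0$ and $x_t$ minimizes $L(\cdot,t)$, strong convexity gives

$$\varphi(t)=L(\bar x,t)-L(x_t,t)-t^Tg(\bar x)\ge\frac\mu2\|x_t-\bar x\|^2+|t^Tg(\bar x)|.\tag{2.4}$$

Part (b) of the next lemma identifies PCD as the block Jacobi method for $F$.

LEMMA 2.2. *The following hold for all $s,y\in\mathbb R^m$.*

*(a) $(x(s),t(s))$ is the only solution $(x,t)$ of $\nabla_xL(x,t)=0$, $t=(s+\gamma g(x))_+$.*

*(b) Let $(x_l,\bar s_l)$ be a KKT pair of (2.1) for $s^i=s$, and let $y^l$ be $s$ with block $l$ replaced by $\bar s_l$. Then $x(y^l)=x_l$ and $\nabla_lF(y^l)=0$. Thus $y^l$ minimizes $F$ over block $l$.*

*(c) $F(s)\ge F(y)+\langle\nabla F(y),s-y\rangle+\frac\mu2\|x(s)-x(y)\|^2$.*

*(d) $\frac\mu2\|x(s)-\bar x\|^2\le F(s)$ and $\inf F=0$. If there is a Slater point, then $\varphi$ and $F$ have bounded level sets.*

*Proof.* (a) The two equations say that $(x,t)$ is a saddle point of $L(x,t)-\|t-s\|^2/2\gamma$ on $\mathbb R^n\times\mathbb R^m_+$. They therefore force $t=t(s)$ and $x=x(s)$. A solution is obtained by minimizing the strongly convex function $f(x)+\|(s+\gamma g(x))_+\|^2/2\gamma$.

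(b) Feasibility and complementarity in (2.1) are equivalent to $\bar s_l=(\bar s_l+\gamma g_l(x_l))_+$. Hence $t=(y^l+\gamma g(x_l))_+$ has $t_l=\bar s_l$, and stationarity in (2.1) reads $\nabla_xL(x_l,t)=0$. Now apply (a) and (2.3).

(c) Strong convexity of $L(\cdot,t(s))$ gives

$$\varphi(t(s))\ge\varphi(t(y))-\langle g(x(y)),t(s)-t(y)\rangle+\frac\mu2\|x(s)-x(y)\|^2.$$

Since $t(y)$ is the projection of $y+\gamma g(x(y))$ on $\mathbb R^m_+$,

$$-\langle g(x(y)),t(s)-t(y)\rangle\ge\langle\nabla F(y),t(s)-t(y)\rangle.$$

Convexity of the squared norm gives

$$\frac{\|s-t(s)\|^2}{2\gamma}\ge\frac{\|y-t(y)\|^2}{2\gamma}+\langle\nabla F(y),s-y-t(s)+t(y)\rangle.$$

Adding these three inequalities proves (c).

(d) The first assertion follows from (2.4). For $\rho>0$ let $z_\rho$ minimize $f(x)+\frac\rho2\|g(x)_+\|^2$, and put $t_\rho=\rho g(z_\rho)_+$. Then $z_\rho$ minimizes $L(\cdot,t_\rho)$, so $\varphi(t_\rho)\le f(\bar x)-f(z_\rho)$. Because $f(z_\rho)+\frac\rho2\|g(z_\rho)_+\|^2\le f(\bar x)$, the $z_\rho$ are bounded and their accumulation points as $\rho\to\infty$ are feasible. Thus $\varphi(t_\rho)\to0$, and $0\le F\le\varphi$ gives $\inf F=0$.

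For a Slater point $\hat x$, the inequality $\varphi(t)\ge f(\bar x)-f(\hat x)-t^Tg(\hat x)$ bounds the level sets of $\varphi$. Those of $F$ are then bounded by (2.2). □

Linear rates will come from Hoffman's error bound, used in the manner of Luo and Tseng [7]. For a regular program the set of optimal multipliers

$$S=\{t\ge0\mid\nabla_xL(\bar x,t)=0,\ t^Tg(\bar x)=0\}$$

is a nonempty polyhedron, on which $\varphi=0$.

LEMMA 2.3. *Let (1.1) be regular and let $c>0$. There are positive constants $K$ and $C$, independent of $\gamma$ and of the division into blocks, such that whenever $F(y)\le c$ and $F(s)\le c$,*

$$\|\nabla_xL(x(s),t(y))\|\le K\|x(s)-x(y)\|,\tag{2.5}$$

$$F(y)\le\frac{\gamma+C}2\|\nabla F(y)\|^2.\tag{2.6}$$

*Proof.* Let $K$ be a Lipschitz constant of $\nabla_xL(\cdot,t)$ on the ball $\|x-\bar x\|^2\le2c/\mu$, valid for all $t$ with $\varphi(t)\le c$. It exists because either these $t$ are bounded or $\nabla g$ is constant. The ball contains $x(s)$ and $x(y)$, and $\nabla_xL(x(y),t(y))=0$. This gives (2.5).

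By Hoffman's bound [6] there is $H>0$ with

$$\operatorname{dist}(t,S)\le H\big(\|\nabla_xL(\bar x,t)\|+|t^Tg(\bar x)|\big)\qquad(t\ge0).$$

Take $t=t(y)$. Then $\|\nabla_xL(\bar x,t)\|\le K\|\bar x-x(y)\|$, so (2.4) yields

$$\operatorname{dist}(t,S)^2\le\frac C2\varphi(t),\qquad C:=2H^2\big(K\sqrt{2/\mu}+\sqrt c\,\big)^2.$$

By (2.3), $\varphi(t)\le\|\nabla F(y)\|\operatorname{dist}(t,S)$. Hence $\varphi(t)\le\frac C2\|\nabla F(y)\|^2$. Finally, $F(y)=\varphi(t)+\frac\gamma2\|\nabla F(y)\|^2$. □

For $\lambda>1/k$ the new iterate need not lie in the convex hull of the block minimizers, so Jensen's inequality does not control its value. We use the sum of the $k$ subproblem values as a merit function instead. The argument also covers overlapping subspaces.

THEOREM 2.4 (BLOCK JACOBI CONVERGENCE). *Let $G:\mathbb R^m\to\mathbb R$ be convex and bounded below, with $\nabla G$ Lipschitz with constant $1/\gamma$. Let $V_1,\ldots,V_k$ be subspaces whose orthogonal projections satisfy $\sum_l\|P_lv\|^2\ge\kappa\|v\|^2$ for all $v$, where $\kappa>0$. Suppose that $y^{i,l}$ minimizes $G$ on $s^i+V_l$ and that*

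$$s^{i+1}=s^i+\lambda\sum_l(y^{i,l}-s^i),\qquad0<\lambda\le\frac1{k-1}.$$

*Then $G(y^{i,l})\le G(s^0)$ for all $i$ and $l$, and*

$$\sum_lG(y^{i+1,l})\le\sum_lG(y^{i,l})-\frac{\lambda\gamma\kappa}2\sum_l\|\nabla G(y^{i,l})\|^2.\tag{2.7}$$

*If $G$ has bounded level sets or $\{s^i\}$ has an accumulation point, then $G(y^{i,l})\to\inf G$ for every $l$.*

*Proof.* Write $y^j=y^{i,j}$. The convex combination

$$\big(1-(k-1)\lambda\big)y^l+\lambda\sum_{j\ne l}\big(y^j-\gamma P_l\nabla G(y^j)\big)$$

equals

$$s^{i+1}+(1-k\lambda)(y^l-s^i)-\lambda\gamma\sum_{j\ne l}P_l\nabla G(y^j),$$

and so lies in $s^{i+1}+V_l$. Minimality of $y^{i+1,l}$, convexity and the Lipschitz bound on $\nabla G$ give

$$G(y^{i+1,l})\le\big(1-(k-1)\lambda\big)G(y^l)+\lambda\sum_{j\ne l}\Big(G(y^j)-\frac\gamma2\|P_l\nabla G(y^j)\|^2\Big).$$

Thus $\max_lG(y^{i,l})$ is nonincreasing, and it is initially at most $G(s^0)$. Summing over $l$ and using $P_j\nabla G(y^j)=0$ gives (2.7). In particular $\nabla G(y^{i,l})\to0$.

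For any fixed $z$,

$$G(y^{i,l})-G(z)\le\langle\nabla G(y^{i,l}),y^{i,l}-z\rangle=\langle\nabla G(y^{i,l}),s^i-z\rangle.$$

Under either hypothesis this upper bound tends to zero, for all $l$, along a common subsequence. The monotone sum in (2.7) therefore tends to $k\inf G$. Each of its terms is at least $\inf G$, so each tends to $\inf G$. □

THEOREM 2.5 (PCD CONVERGENCE FOR CONVEX PROGRAMS). *In Algorithm 2.1 let $0<\lambda\le1/(k-1)$, with any $\gamma>0$ and $s^0\ge0$.*

*(a) If (1.1) has a Slater point, or if $\{s^i\}$ has an accumulation point, then $x_l^i\to\bar x$ for every $l$.*

*(b) If (1.1) is regular and $C$ is given by Lemma 2.3 for some $c\ge F(s^0)$, then*

$$\frac\mu{2k}\sum_l\|x^i_l-\bar x\|^2\le\Big(1-\frac{\lambda\gamma}{\gamma+C}\Big)^iF(s^0).$$

*Proof.* By Lemma 2.2(b), Theorem 2.4 applies to $G=F$ and the coordinate blocks, with $\kappa=1$ and $x_l^i=x(y^{i,l})$. Part (a) follows from Lemma 2.2(d). For (b), insert (2.6) into (2.7) and use Lemma 2.2(d) again. □

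**2.6. Remark: The conjecture of [5].** For $k=2$ and $\lambda=1$, part (a) contains [5, Theorem 3.2] without the assumption $s^{i+1}-s^i\to0$ and without Lipschitz continuity of $g$. It also gives convergence of the whole primal sequences. In this case the argument reflects the classical fact that a two–block Jacobi iteration interlaces two Gauss–Seidel iterations.

The removed assumption can be false. For $f(x)=\frac12(x-1)^2$, $g_1(x)=g_2(x)=x$ and $s^0=0$, the multipliers alternate between $(0,0)$ and $(1,1)$, while every $x_l^i$ equals $\bar x=0$.

## 3. Parallel steps for functions with linking variables.

Let $s\in\mathbb R^m$ be divided into $k$ blocks, and consider

$$G(s)=\min_{u\in\mathbb R^r}\Big\{h_0(u)+\sum_{j=1}^qh_j(s,u)\Big\}.\tag{3.1}$$

In this section $r$ is any nonnegative integer. Eliminating $u$ generally couples all the blocks, even when each $h_j$ involves only one. Nevertheless, $G$ has a sparse convex minorant that touches it at any two prescribed points.

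THEOREM 3.1 (ADDITION OF BLOCK IMPROVEMENTS). *Let $h_0$ be closed, proper and convex. Let $h_1,\ldots,h_q$ be finite and jointly convex, each depending on $u$ and on at most $\omega\ge1$ blocks of $s$. Assume that the minimum in (3.1) is attained for every $s$.*

*(a) For any two points $s$ and $z$ there are finitely many finite convex functions $G_c$, each depending on at most $\omega(r+1)$ blocks, such that $\sum_cG_c\le G$ everywhere, with equality at $s$ and at $z$.*

*(b) If $d^l\in\mathbb R^m$ vanishes outside block $l$, $l=1,\ldots,k$, and $0\le\lambda\le1/(\omega(r+1))$, then*

$$G\Big(s+\lambda\sum_ld^l\Big)-G(s)\le\lambda\sum_l\big(G(s+d^l)-G(s)\big).\tag{3.2}$$

*Proof.* (a) Write $h_0(s,u)=h_0(u)$. Let $u^s$ and $u^z$ attain the minimum at $s$ and $z$. Since $h_1,\ldots,h_q$ are finite, the subdifferential sum rule [10, Theorem 23.8] gives

$$a_j\in\partial_uh_j(s,u^s),\qquad b_j\in\partial_uh_j(z,u^z),\qquad\sum_{j=0}^qa_j=\sum_{j=0}^qb_j=0.$$

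Put $\tilde h_j=h_j-\langle a_j,u\rangle$. The $\tilde h_j$ have the same sum as the $h_j$. Moreover, $u^s$ minimizes every $\tilde h_j(s,\cdot)$ separately, and $b_j-a_j\in\partial_u\tilde h_j(z,u^z)$.

The pointed polyhedral cone

$$W=\Big\{w\in\mathbb R^{q+1}_+\ \Big|\ \sum_{j=0}^qw_j(b_j-a_j)=0\Big\}$$

contains $e$. Hence $e=\sum_cw^c$ for finitely many vectors $w^c$ on extreme rays of $W$. Each $w^c$ has at most $r+1$ positive components. Otherwise the $r$ equations would have a solution, supported on those components and not parallel to $w^c$, along which $w^c$ could move in both directions within $W$.

Define

$$G_c(y)=\inf_u\sum_{j:\,w_j^c>0}w_j^c\,\tilde h_j(y,u).$$

This convex function depends on at most $\omega(r+1)$ blocks, and $\sum_cw^c=e$ gives $\sum_cG_c\le G$. At $y=s$ the infimum is attained at $u^s$, which minimizes every term. At $y=z$ it is attained at $u^z$, because $\sum_jw_j^c(b_j-a_j)=0$. Summing over $c$ gives equality with $G$ at both points. Finally, $G_c$ is nowhere $+\infty$ and is finite at $s$, so by convexity it is finite everywhere.

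(b) Apply (a) with $z=s+\lambda\sum_ld^l$. Let $J_c$ be the set of blocks on which $G_c$ depends, so that $\lambda|J_c|\le1$. On these blocks, $z$ agrees with the convex combination

$$(1-\lambda|J_c|)s+\lambda\sum_{l\in J_c}(s+d^l).$$

Also $G_c(s+d^l)=G_c(s)$ for $l\notin J_c$. Therefore

$$G_c(z)-G_c(s)\le\lambda\sum_{l=1}^k\big(G_c(s+d^l)-G_c(s)\big).$$

Sum over $c$, using equality at $s$ and $z$ and the minorant property at each $s+d^l$. □

**3.2. Remark: Sharpness.** Divide $k=\omega(r+1)$ scalar variables into $r+1$ groups of size $\omega$, with group sums $\sigma_1,\ldots,\sigma_{r+1}$. Then

$$G(s)=\min\Big\{\sum_j(\sigma_j-u_j)^2\ \Big|\ \sum_ju_j=0\Big\}=\frac{(e^Ts)^2}{r+1}$$

has the form (3.1). For $s=0$ and $d^l=e_l$, inequality (3.2) reads $\lambda^2k^2\le\lambda k$. So the range of $\lambda$ is best possible for every $\omega$ and $r$.

**3.3. Remark: Separable upper bounds.** Suppose also that $G$ is differentiable and that $\nabla_lG$ is Lipschitz in block $l$ with constant $L_l$. Applying (3.2) to the vectors $\omega(r+1)d^l$, with the largest permitted $\lambda$, gives for $d=\sum_ld^l$

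$$G(s+d)\le G(s)+\langle\nabla G(s),d\rangle+\frac{\omega(r+1)}2\sum_lL_l\|d^l\|^2.$$

For $r=0$ this is the bound underlying fully parallel coordinate descent in [9, 14]. It thus extends to functions obtained by eliminating $r$ shared variables, such as the first–stage variables of a two–stage problem.

## 4. Convergence rates in terms of degeneracy.

The envelope (2.2) has the form (3.1), with $t$ as linking variable. Although $t$ has $m$ components, we shall see that its displacements stay close to a subspace whose dimension is the degeneracy. The following version of (3.2) allows for the distance to such a subspace.

LEMMA 4.1. *Let $N\subset\mathbb R^m$ be a subspace of dimension at most $r$. Let $d^l$ vanish outside block $l$, and put $d=\sum_ld^l$ and $b^l=t(s+d^l)-t(s)$. If $0<\tau<1$ and $\lambda=\tau/(r+1)$, then*

$$F(s+\lambda d)-F(s)\le\lambda\sum_l\big(F(s+d^l)-F(s)\big)+\frac{4\lambda\tau}{(1-\tau)\gamma}\sum_l\operatorname{dist}(b^l,N)^2.\tag{4.1}$$

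*Proof.* Let $t=t(s)$, $v=\nabla F(s)$ and

$$\psi(b)=\varphi(t+b)-\varphi(t)-\langle v,b\rangle.$$

By (2.3), $\psi$ is convex and nonnegative, with $\psi(0)=0$. Expanding the square in (2.2) gives

$$D(z):=F(s+z)-F(s)-\langle v,z\rangle=\min_b\Big\{\psi(b)+\frac1{2\gamma}\|z-b\|^2\Big\}.\tag{4.2}$$

For $z=d^l$ the minimum is attained at $b^l$. The terms linear in $v$ cancel in (4.1), so it is enough to compare $D(\lambda d)$ with $\lambda\sum_lD(d^l)$.

Write $b^l=u^l+w^l$ with $u^l\in N$ and $w^l\perp N$. Set

$$\xi=\frac{1-\tau}2,\qquad\alpha_1=\frac{\tau(1+\xi)}{2\gamma},\qquad\alpha_2=\frac{\tau(1+1/\xi)}{2\gamma},\qquad c_l=\psi(b^l)+\alpha_2\|w^l\|^2.$$

With $\Pi=\{\pi\in\mathbb R^k_+\mid e^T\pi\le1\}$, define

$$G(z)=\min_{\pi\in\Pi}\Big\{\sum_l\pi_lc_l+\alpha_1\Big\|z-\sum_l\pi_lu^l\Big\|^2\Big\}.$$

This has the form (3.1) with $\omega=1$ and linking variable $u\in N$. Indeed, take $h_j(z,u)=\alpha_1\|z_j-u_j\|^2$ and the polyhedral function

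$$h_0(u)=\min\Big\{\sum_l\pi_lc_l\ \Big|\ \pi\in\Pi,\ \sum_l\pi_lu^l=u\Big\}.$$

Since all $c_l\ge0$, we have $G(0)=0$. Taking $\pi=e_l$ bounds $G(d^l)$. Hence Theorem 3.1 gives, for $z=d/(r+1)$,

$$G(z)\le\frac1{r+1}\sum_l\big(c_l+\alpha_1\|d^l-u^l\|^2\big).\tag{4.3}$$

Let $\pi$ attain $G(z)$, and put $b=\tau\sum_l\pi_lb^l$. Convexity and $\psi(0)=0$ give $\psi(b)\le\tau\sum_l\pi_l\psi(b^l)$. The inequality $\|p+p'\|^2\le(1+\xi)\|p\|^2+(1+1/\xi)\|p'\|^2$ and convexity of the squared norm give

$$\|\lambda d-b\|^2\le\tau^2\Big((1+\xi)\Big\|z-\sum_l\pi_lu^l\Big\|^2+(1+1/\xi)\sum_l\pi_l\|w^l\|^2\Big).$$

Using this $b$ in (4.2) shows that $D(\lambda d)\le\tau G(z)$. Apply the same elementary inequality to $d^l-u^l=(d^l-b^l)+w^l$ in (4.3). The result is

$$D(\lambda d)\le\lambda\sum_l\Big(\psi(b^l)+\alpha_1(1+\xi)\|d^l-b^l\|^2+\big(\alpha_2+\alpha_1(1+1/\xi)\big)\|w^l\|^2\Big).$$

For $0<\tau<1$ the two coefficients satisfy

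$$\alpha_1(1+\xi)=\frac{\tau(3-\tau)^2}{8\gamma}\le\frac1{2\gamma},\qquad\alpha_2+\alpha_1(1+1/\xi)=\frac{\tau(1+\xi)(2+\xi)}{(1-\tau)\gamma}\le\frac{4\tau}{(1-\tau)\gamma}.$$

The first two terms of each summand are thus together at most $D(d^l)$, and (4.1) follows. □

We can now prove the principal result on the rate.

THEOREM 4.2 (PCD RATE INDEPENDENT OF THE NUMBER OF BLOCKS). *Let (1.1) be regular, with degeneracy $r$. There are constants $\Gamma>0$ and $\Delta\in(0,1]$, depending on the program but not on $\gamma$ or on the division into blocks, with the following property. Put $\theta=\gamma/(\gamma+\Gamma)$. If*

$$F(s^0)\le\Delta\min\{1,\gamma\}\qquad\text{and}\qquad0<\lambda\le\frac\theta{r+1},\tag{4.4}$$

*then the iterates of Algorithm 2.1 satisfy, for all $i$ and $l$,*

$$F(s^{i+1})\le\Big(1-\frac{\lambda\theta}2\Big)F(s^i),\qquad\frac\mu2\|x_l^i-\bar x\|^2\le F(s^i).\tag{4.5}$$

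*Proof.* We first fix the constants. Let $I$ index the scalar constraints active at $\bar x$, and let $J(x)$ be their $|I|\times n$ Jacobian. Then $J(\bar x)$ has rank $|I|-r$. Let $2\sigma$ be its least positive singular value, with $\sigma=1$ if the rank is zero. Choose $\rho,\eta>0$ such that $\|x-\bar x\|\le\rho$ implies

$$\|J(x)-J(\bar x)\|\le\sigma,\qquad[g(x)]_p\le-\eta\quad(p\notin I).$$

Take $K$ and $C$ from Lemma 2.3 with $c=1$, and set

$$\Gamma=\max\Big\{C,\frac{16K^2}{\mu\sigma^2}\Big\},\qquad\Delta=\min\Big\{1,\frac{\mu\rho^2}2,\frac{\eta^2}4\Big\}.$$

Consider any $y$ with $F(y)\le\Delta\min\{1,\gamma\}$. Lemma 2.2(d) gives $\|x(y)-\bar x\|\le\rho$. If $[t(y)]_p>0$ for some $p\notin I$, Lemma 2.2(a) would give

$$[y-t(y)]_p=-\gamma[g(x(y))]_p\ge\gamma\eta.$$

Then $F(y)\ge\gamma\eta^2/2$, a contradiction. So $t(y)$ lies in the coordinate subspace $\mathbb R^I$.

Now let $s=s^i$ satisfy $F(s)\le\Delta\min\{1,\gamma\}$. Let $y^l=s+d^l$ be the block minimizers of Lemma 2.2(b), and let

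$$\delta_l=F(s)-F(y^l)\ge0$$

be their gains. The preceding paragraph applies to $s$ and to every $y^l$. Hence $b^l=t(y^l)-t(s)\in\mathbb R^I$.

The matrix $J=J(x(s))$ has at least $|I|-r$ singular values that are at least $\sigma$. Let $N$ be the orthogonal complement in $\mathbb R^I$ of its leading $|I|-r$ left singular vectors. Then $\dim N=r$, and $\operatorname{dist}(b,N)\le\|J^Tb\|/\sigma$ for $b\in\mathbb R^I$.

Since $\nabla_xL(x(s),t(s))=0$, we have $J^Tb^l=\nabla_xL(x(s),t(y^l))$. Use (2.5), and then Lemma 2.2(c) with $\langle\nabla F(y^l),s-y^l\rangle=0$, to obtain

$$\operatorname{dist}(b^l,N)^2\le\frac{K^2}{\sigma^2}\|x(s)-x(y^l)\|^2\le\frac{2K^2}{\mu\sigma^2}\delta_l\le\frac\Gamma8\delta_l.$$

Thus the error term of each processor in (4.1) is bounded by a multiple of its own gain.

Put $\tau=\lambda(r+1)$. Since $\tau\le\theta$, we have $\tau/(1-\tau)\le\gamma/\Gamma$. Lemma 4.1 gives

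$$F(s^{i+1})\le F(s)-\frac\lambda2\sum_l\delta_l.$$

Exact minimization over block $l$ gains at least as much as a gradient step in that block, so $\delta_l\ge\frac\gamma2\|\nabla_lF(s)\|^2$. By (2.6),

$$\sum_l\delta_l\ge\frac\gamma2\|\nabla F(s)\|^2\ge\frac\gamma{\gamma+C}F(s).\tag{4.6}$$

As $C\le\Gamma$, this proves the first inequality in (4.5), and the argument continues by induction. The second follows from Lemma 2.2(d) and $F(y^l)\le F(s)$. □

The constants $\Gamma$ and $\Delta$ reflect the conditioning of the program. They drop out of the rate when $\gamma$ is large.

COROLLARY 4.3. *Let (1.1) be regular, with degeneracy $r$, and let $s^0\ge0$ be arbitrary. Put*

$$\gamma_0=\max\{1,\ \Gamma,\ \operatorname{dist}(s^0,S)^2/(2\Delta)\}.$$

*The following hold for every division of the constraints into any number of blocks.*

*(a) If $\gamma\ge\gamma_0$ and $\lambda=1/(2r+2)$, then $F(s^{i+1})\le\big(1-\frac1{8(r+1)}\big)F(s^i)$. Moreover $\|x_l^i-\bar x\|\le\epsilon$ for all $l$ whenever*

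$$i\ge8(r+1)\ln\frac2{\mu\epsilon^2}.$$

*(b) If $\lambda=\tau/(r+1)$ with $0<\tau<1$, and $\gamma\ge\max\{\gamma_0,\ \Gamma\tau/(1-\tau)\}$, then (4.5) holds.*

*(c) Let $\gamma>0$ be arbitrary, and in each iteration choose $\lambda\in[0,1]$ to minimize $F((1-\lambda)s^i+\lambda\bar s^i)$. Then $x_l^i\to\bar x$ for all $l$, and*

$$F(s^{i+1})\le\Big(1-\frac{\theta^2}{2(r+1)}\Big)F(s^i)$$

*for all sufficiently large $i$. If $\gamma\ge\gamma_0$, this holds for all $i$.*

*Proof.* By (2.2), $F(s^0)\le\operatorname{dist}(s^0,S)^2/2\gamma$. So $\gamma\ge\gamma_0$ implies both the first condition of (4.4) and $\theta\ge\frac12$. Part (a) follows from Theorem 4.2 and $F(s^0)\le1$. In (b) we also have $\theta\ge\tau$, which is the second condition of (4.4).

For (c), compare first with the step–size $1/k$. Jensen's inequality gives $F(s^{i+1})\le F(s^i)-\frac1k\sum_l\delta_l$. Inequality (4.6) holds with the constant $C$ of any level $c>F(s^0)$, so $F(s^i)\to0$ and $x_l^i\to\bar x$. Once $F(s^i)\le\Delta\min\{1,\gamma\}$, compare with the step–size $\theta/(r+1)$ and apply Theorem 4.2 starting from $s^i$. □

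The rule in (c) needs no knowledge of $r$. Each evaluation of $F$, up to the irrelevant constant $f(\bar x)$, costs one unconstrained minimization of the augmented Lagrangian.

## 5. Limits on the step–size for quadratic programs.

One construction shows that $1/(k-1)$ is exact and that $1/(r+1)$ is nearly so. We choose the multiplier set to be a polytope and make the processors jump between its opposite vertices.

THEOREM 5.1 (PCD FAILURE FOR LARGER STEP–SIZES). *Let $k\ge3$ and $1/(k-1)<\lambda\le1$. There is a quadratic program*

$$\min\{\tfrac12\|x\|^2-b^Tx\mid Ax\le0\}\tag{5.1}$$

*with $k$ blocks, a Slater point, linearly independent rows in each block, and degeneracy $r=k$, together with a start $s^0\ge0$, such that the following holds. For every sufficiently large $\gamma$, each sequence $\{x_l^i\}$ of Algorithm 2.1 stays a positive distance away from $\bar x$.*

*Proof.* Choose $\beta\ne k$ with $2/\lambda<\beta<2(k-1)$, and put $a=\lambda(\beta-1)/(2-\lambda)$. Then $\beta>2$, $a>1$ and

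$$(1-\lambda)a+\lambda(1-\beta)=-a.\tag{5.2}$$

The vectors $v^l=e-\beta e_l\in\mathbb R^k$ are linearly independent, because $\beta\ne0,k$. Hence

$$P:=\operatorname{conv}\{\pm v^1,\ldots,\pm v^k\}=\{w\mid-e\le Ew\le e\}$$

for some $p\times k$ matrix $E$ of rank $k$. The components of points in $P$ are at most $\beta-1$ in absolute value.

The linear function $(e-e_l)^Tw$ equals $k-1$ at $v^l$. At the other vertices of $P$ it equals $-(k-1)$ or $\pm(k-1-\beta)$, and all these values are strictly smaller. Define

$$q_l(w,u)=\sum_{j\ne l}(w_j-u_j)^2.$$

Then $\nabla_wq_l(v^l,ae)=-2(a-1)(e-e_l)$. So $q_l(\cdot,ae)$ has a strictly positive derivative from $v^l$ toward every other vertex, and this persists when $ae$ is slightly perturbed. Choose $0<\delta<\min\{1,(a-1)/4\}$ so that $v^l$ is the only minimizer of $q_l(\cdot,u)$ on $P$ whenever $\|u-ae\|_\infty\le\delta$. By compactness there is $\kappa>0$ such that, for all these $u$ and all $l$,

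$$w\in P,\quad\|w-v^l\|_\infty\ge\delta/2\quad\Longrightarrow\quad q_l(w,u)\ge q_l(v^l,u)+\kappa.\tag{5.3}$$

Fix $\nu>0$ with $18p\nu^2\le\kappa/2$.

We now define the program. Write vectors of $\mathbb R^{k+2p}$ as $t=(\beta e+w,z)$ with $z=(z^+,z^-)\in\mathbb R^{2p}$. Let $A^Tt=b$ be the system

$$z^++\nu Ew=\nu e,\qquad z^--\nu Ew=\nu e.$$

Its nonnegative solutions form the polytope

$$S=\{(\beta e+w,\ \nu(e-Ew),\ \nu(e+Ew))\mid w\in P\},$$

on which $0\le z\le2\nu e$. Assign row $l$ of $A$ to block $l$, for $l=1,\ldots,k$. Add the rows corresponding to $z^+$ to block 1, and those corresponding to $z^-$ to block 2.

Every $t\in S$ is a KKT multiplier for $x=0$ in (5.1). Thus $\bar x=0$, all constraints are active, and $\varphi(t)=\frac12\|A^Tt-b\|^2$ for $t\ge0$. Since $A$ has rank $2p$, the degeneracy is $k$. A nonzero null vector of $A^T$ has the form $(w,-\nu Ew,\nu Ew)$ with $Ew\ne0$, so it involves both blocks 1 and 2. Each block therefore has independent rows. No such null vector is nonnegative, so Gordan's theorem of the alternative supplies a Slater point.

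Consider the two boxes

$$\Omega_\pm=\{(\beta e+u,z)\mid\|u\mp ae\|_\infty\le\delta,\ 0\le z\le3\nu e\}.$$

They lie in $\mathbb R^{k+2p}_+$, since $a\le\beta-1$ and $\delta<1$. We claim that for large $\gamma$ an iteration maps each box into the other.

Let $s\in\Omega_+$ have first part $\beta e+u$, and write $t^l=t(y^l)=(\beta e+w,z)$. By Lemma 2.2(b) and (2.2), block $l$ of $t^l$ is $\bar s_l$, and $t^l$ minimizes

$$2\gamma\varphi(t)+\sum_{j\ne l}\|t_j-s_j\|^2.$$

Compare $t^l$ with the point of $S$ corresponding to $v^l$. The last $2p$ components of that point contribute at most $2p(3\nu)^2\le\kappa/2$. Hence

$$2\gamma\varphi(t^l)+q_l(w,u)\le q_l(v^l,u)+\kappa/2.\tag{5.4}$$

The right side is bounded on $\Omega_+$. By Hoffman's bound, $\operatorname{dist}(t^l,S)\to0$ as $\gamma\to\infty$, uniformly in $s\in\Omega_+$ and $l$. For large $\gamma$ it follows that $0\le z\le3\nu e$. It also follows, using (5.4), that $w$ is within $\delta/2$ of a point $w'\in P$ with $q_l(w',u)<q_l(v^l,u)+\kappa$. By (5.3),

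$$\|w-v^l\|_\infty\le\delta.$$

Thus each of the first $k$ components of $\bar s$ is within $\delta$ of $\beta+(1-\beta)$, and the others lie in $[0,3\nu]$. By (5.2), $(1-\lambda)s+\lambda\bar s\in\Omega_-$. Since $P=-P$, the same argument with signs reversed maps $\Omega_-$ into $\Omega_+$.

Take any $s^0\in\Omega_+$. In every iteration, and for $j\le k$ with $j\ne l$, we have $[t^l]_j=\beta+w_j>0$. Lemma 2.2(a) then gives

$$\gamma\,\big|[Ax_l^i]_j\big|=|w_j-u_j|\ge a-1-2\delta\ge(a-1)/2.$$

So $x_l^i$ stays away from $\bar x=0$. □

**5.2. Remark: Exactness of the bound.** Multiplying $f$, $\gamma$ and $s^0$ by one positive number leaves the primal iterates unchanged. Theorem 5.1 therefore gives a counterexample for any prescribed $\gamma$. With Theorem 2.5(a), it shows that $\lambda\in(0,1]$ works for all $k$–block programs (1.1) with a Slater point, from all starts, exactly when $\lambda\le1/(k-1)$. The envelope $F$ of the example has bounded level sets, and $F(y^{i,l})$ stays away from zero by Lemma 2.2(d). So the bound of Theorem 2.4 is also exact for $k\ge3$.

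**5.3. Remark: The factor $r+1$ in the rate.** Minimize $\frac12\|x-e\|^2$ on $\mathbb R^2$, with $r+1$ blocks each consisting of $[x]_1\le0$ and one block consisting of $[x]_2\le0$. The degeneracy is $r$. Near the multiplier $(\frac1{r+1},\ldots,\frac1{r+1},1)$ put

$$\zeta_1=s_1+\cdots+s_{r+1}-1,\qquad\zeta_2=s_{r+2}-1.$$

The subproblems give

$$\begin{aligned}\bar s_l&=s_l-\zeta_1,&x_l&=\big(0,\ -\zeta_2/(1+\gamma)\big)\qquad(l\le r+1),\\ \bar s_{r+2}&=1,&x_{r+2}&=\big(-\zeta_1/(1+(r+1)\gamma),\ 0\big).\end{aligned}$$

An iteration therefore multiplies $\zeta_1$ by $1-\lambda(r+1)$ and $\zeta_2$ by $1-\lambda$. One of these factors is at least $r/(r+2)$ in absolute value, whatever $\gamma$ is. No fixed step–size can thus guarantee a rate of better order in $r$ than that of Corollary 4.3(a).

Our results count iterations with exactly solved subproblems, and do not compare running times with other methods. They show that, for regular programs and a large penalty parameter, the damping that PCD needs and the rate it attains are controlled by linear dependence among the active constraints, whatever the number of processors. This agrees qualitatively with the nearly constant iteration counts in [5]. For degeneracy $r\ge3$ and large $\gamma$, the threshold for safe step–sizes lies between $1/(r+1)$ and $1/(r-1)$. We have not determined its exact value.
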